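# A short proof of Weinberger's theorem on the optimal approximation of a linear operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a bounded linear operator between Hilbert spaces. An element $u$ is known only through finitely many linear data $Nu=\nu$ and the bound $\|u\|\le 1$, and $Su$ is to be approximated from a given finite-dimensional subspace with the least worst-case error. For data that are consistent with $\|u\|<1$, Weinberger characterized the optimal approximation and its error by a linear system containing one scalar parameter.

We prove the whole of this characterization by maximizing one concave quadratic function. The proof uses no spectral theory and no duality theorem, and $S$ need not be compact.

## 1. Introduction

Suppose that the solution $Su$ of a linear problem is wanted, but that the only information about the input $u$ consists of $n$ linear measurements $Nu=\nu$ and the bound $\|u\|\le1$ in a Hilbert space. The possible inputs form a hypercircle $C$, that is, a plane section of the unit ball. If any approximation is allowed, the best one is the image of the center of $C$. (See Golomb and Weinberger [7] and Micchelli and Rivlin [10].)

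Weinberger [12] required the approximation to lie in the range of an interpolation operator $M$ of finite rank. He showed that, when the center of $C$ has norm less than one, the optimal approximation and its error are found from a linear system with a parameter $\lambda\ge\kappa^2$. Here $\kappa$ is the norm of $S$ on the null space of $N$.

His proof follows the solution of this system as $\lambda$ varies. It establishes the monotonicity of its norm, its behavior as $\lambda\to\kappa^2$ and as $\lambda\to\infty$, and the strictness of the monotonicity. Optimality is checked in three situations: $\lambda>\kappa^2$; $\lambda=\kappa^2$ when $\kappa^2$ is an eigenvalue of the compression of $S^*S$ to the null space of $N$; and $\lambda=\kappa^2$ when there are only approximate eigenvectors.

I know of no other proof of the full statement in Hilbert space, but there are related results in finite dimensions. Garulli, Vicino, and Zappa [6] find the restricted center of an ellipsoid from a root of a polynomial. El Ghaoui and Lebret [3] use the S-lemma to turn such problems into semidefinite programs (see also Foucart and Shao [5, §3.1]). Mannini and Rawlings [9, Prop. 21] solve a quadratic minimax problem of this type by means of a Lagrangian.

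Our proof starts by adding $\kappa^2(1-\|u\|^2)$ to the squared error. This makes it concave on $C$ and leaves its supremum unchanged. In finite dimensions the device is the known convex reformulation of the trust region problem. See Fortin and Wolkowicz [4] and Ho-Nguyen and Kılınç-Karzan [8, Theorem 5]. The latter authors justify it with an eigenvector, and they point out that it makes robust quadratic problems convex-concave. Barton [1] finds a saddle point of the same modified error when $S$ is the identity and the approximation is unrestricted. Eldar, Beck, and Teboulle [2] obtain a relaxed center from a concave maximization. The use of the two ends of a chord of $C$, in the direction of an eigenvector, is already in [12].

The simplification comes from two observations.

* If $\kappa^2$ is replaced by $\|Sh\|^2$, the chord argument is exact in *every* unit direction $h$ of $C$. This removes both the eigenvectors and the approximate eigenvectors.
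* A single inequality, (3.5) below, gives the existence of $\lambda$, its uniqueness, and the error bound. This removes the study of the dependence on $\lambda$, including all of [12, Lemma 2.1].

The only tool beyond elementary Hilbert space geometry is the weak compactness of the unit ball, which [12] also uses.

Section 2 contains the chord argument and Section 3 the proof of the theorem. Sections 4 and 5, which the proof does not need, give two consequences and an example.

## 2. Formulation of the problem

Let $B$ and $\Sigma$ be real Hilbert spaces. (Complex spaces are covered by taking real parts of all scalar products.) We are given bounded linear operators
$$S:B\to\Sigma,\qquad N:B\to E_n,\qquad M:E_m\to\Sigma ,$$
where $E_n$ and $E_m$ are Euclidean spaces, $N$ is onto, and $M$ is one-to-one. Let $\Pi$ and $P$ be the orthogonal projections onto the null spaces of $N$ and $M^*$, and put $\kappa=\|S\Pi\|$.

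Fix the data $\nu\in E_n$, and let $q=N^*(NN^*)^{-1}\nu$ be the solution of $Nq=\nu$ of least norm. We assume that $\|q\|<1$ and put $\rho=(1-\|q\|^2)^{1/2}>0$. The hypercircle is
$$C=\{v: Nv=\nu,\ \|v\|\le1\}=\{q+h: Nh=0,\ \|h\|\le\rho\}.$$
The approximation $Mc$ has the worst-case error
$$d(c)=\sup_{v\in C}\|Sv-Mc\|,$$
and it is called optimal if $c$ minimizes $d$ over $E_m$.

Weinberger's system for the unknowns $r\in B$, $a\in E_m$, $b\in E_n$ is
$$
\begin{aligned}
\lambda r-S^*Sr+S^*Ma+N^*b&=0,\\
M^*Sr-M^*Ma&=0,\\
Nr&=\nu .
\end{aligned}\tag{2.1}
$$
The second equation means that $a$ is the vector $a_r$ defined by
$$Sr-Ma_r=PSr .$$
Since $N^*$ maps $E_n$ one-to-one onto the null space of $\Pi$, the first equation can then be solved for $b$, and uniquely so, if and only if
$$\Pi S^*PSr=\lambda\,\Pi r .\tag{2.2}$$
Thus the solutions of (2.1) correspond to the solutions of (2.2) with $Nr=\nu$. For $\lambda>\kappa^2$ there is exactly one. Indeed, with $r=q+h$ and $Nh=0$, equation (2.2) reads $(\lambda-\Pi S^*PS\Pi)h=\Pi S^*PSq$, and $\|\Pi S^*PS\Pi\|\le\kappa^2$.

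We shall work with the modified squared error
$$\Phi(v,c)=\|Sv-Mc\|^2+\kappa^2(1-\|v\|^2).$$

**LEMMA 2.1.** For every $c\in E_m$,
$$d(c)^2=\sup_{v\in C}\Phi(v,c).$$

*Proof.* The added term is nonnegative on $C$, so it suffices to show that $\Phi(v,c)\le d(c)^2$ for $v\in C$. This is clear if $\kappa=0$. Otherwise take any unit vector $h$ with $Nh=0$. The function
$$\varphi(t)=\|S(v+th)-Mc\|^2+\|Sh\|^2\,(1-\|v+th\|^2)$$
is affine in $t$, because the terms in $t^2$ cancel. The values of $t$ with $v+th\in C$ form a compact interval containing $0$. At its ends $\|v+th\|=1$, so that $\varphi(t)\le d(c)^2$ there. Hence $\varphi(0)\le d(c)^2$. The supremum of $\varphi(0)$ over all such $h$ is $\Phi(v,c)$. ∎

## 3. The main theorem

**THEOREM 3.1** (Weinberger [12, Theorem 3.1]). Let $S$, $N$, $M$ be as in Section 2, and let $\|q\|<1$. There is exactly one number $\lambda=\lambda(\nu)$ for which (2.1) has a solution $\{r,a,b\}$ such that
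$$\text{either}\quad \lambda=\kappa^2,\ \|r\|\le1,\qquad\text{or}\quad \lambda>\kappa^2,\ \|r\|=1.\tag{3.1}$$
For every such solution, $Ma$ is the unique optimal approximation, and
$$d(a)^2=\lambda(\nu)+\nu\cdot b.\tag{3.2}$$

In other words, $\lambda(\nu)=\kappa^2$ if the system with $\lambda=\kappa^2$ has a solution with $\|r\|\le1$. Any such solution may then be used, including the one of least norm, which is chosen in [12]. If there is none, $\lambda(\nu)$ is the unique $\lambda>\kappa^2$ whose solution has $\|r\|=1$.$^{(*)}$

*Proof.* For $r\in C$ define
$$F(r)=\|PSr\|^2+\kappa^2(1-\|r\|^2),\qquad g_r=\Pi(S^*PSr-\kappa^2r).$$
Then $2g_r$ is the gradient of $F$ within the plane $Nr=\nu$, and (2.2) becomes
$$g_r=(\lambda-\kappa^2)\,\Pi r.\tag{3.3}$$
The Pythagorean theorem gives
$$\Phi(r,c)=F(r)+\|M(c-a_r)\|^2 .\tag{3.4}$$
If $v=r+h$ is also in $C$, then $Nh=0$ and $Sv-Ma_r=PSr+Sh$. Expanding the squares, we find
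$$\Phi(v,a_r)=F(r)+2(g_r,h)+\|Sh\|^2-\kappa^2\|h\|^2 .$$
Now $\|Sh\|\le\kappa\|h\|$, and $F(v)\le\Phi(v,a_r)$ by (3.4). Therefore
$$F(v)\le\Phi(v,a_r)\le F(r)+2(g_r,v-r)\qquad\text{for all } r,v\in C.\tag{3.5}$$

*Existence.* Since $C$ is bounded, closed, and convex, some maximizing sequence $v_j$ for $F$ on $C$ converges weakly to a point $r\in C$. By (3.5) with $v=v_j$, this $r$ maximizes $F$. Differentiation along the segment from $r$ to any $v\in C$ gives $(g_r,v-r)\le0$. That is, $h=\Pi r$ maximizes $(g_r,h)$ subject to $Nh=0$ and $\|h\|\le\rho$.

If $g_r=0$, then (3.3) holds with $\lambda=\kappa^2$. If $g_r\ne0$, Schwarz's inequality forces $\Pi r=\rho\,g_r/\|g_r\|$. Then $\|r\|=1$, and (3.3) holds with $\lambda=\kappa^2+\|g_r\|/\rho$. In either case we have a solution of (2.1) which satisfies (3.1).

*Optimality.* Now let $\lambda$ and $\{r,a,b\}$ be any solution of (2.1) and (3.1). Then $r\in C$ and $a=a_r$. By (3.3) and (3.1),
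$$(g_r,v-r)=(\lambda-\kappa^2)\,[(r,v)-1]\le0\qquad\text{for } v\in C.\tag{3.6}$$
We combine Lemma 2.1 first with (3.5) and then with (3.4) to obtain
$$d(a)^2\le F(r),\qquad d(c)^2\ge F(r)+\|M(c-a)\|^2\quad\text{for all } c\in E_m.\tag{3.7}$$
Hence $a$ is the only minimizer of $d$, and $d(a)^2=F(r)$.

The scalar product of the first equation of (2.1) with $r$ gives $\|PSr\|^2=\lambda\|r\|^2+\nu\cdot b$. By (3.1), $\kappa^2(1-\|r\|^2)=\lambda(1-\|r\|^2)$. The sum of these two equations is $F(r)=\lambda+\nu\cdot b$, which proves (3.2).

*Uniqueness of $\lambda$.* By (3.5) and (3.6), every such $r$ maximizes $F$ on $C$. If $\lambda>\kappa^2$, it is the only maximizer, because (3.6) is then strict for $v\ne r$. Suppose that two solutions had different values of $\lambda$. The larger value would exceed $\kappa^2$, so both solutions would have the same $r$, with $\|\Pi r\|=\rho>0$. But then (3.3) would make the two values equal. ∎

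$^{(*)}$ We have corrected three misprints in the statement in the preprint of [12]. It calls the norm $\kappa^2$ rather than $\kappa$, has $k$ for $1$ in the condition $\|r\|=1$, and omits the square in (3.2). The square does appear in the proof given there, and the case $\nu=0$, where $d(a)=\kappa$ and $\lambda=\kappa^2$, shows that it is needed.

## 4. Error bounds for optimal and non-optimal approximations

Let $M\hat a$ denote the optimal approximation. The proof has shown that
$$d(\hat a)^2=\max_{v\in C}\,\bigl\{\|PSv\|^2+\kappa^2(1-\|v\|^2)\bigr\},\tag{4.1}$$
and that $\hat a=a_r$ for any maximizer $r$. This is also true when $\|q\|=1$, since then $C=\{q\}$.

As $\nu$ varies, the hypercircles fill the unit ball. On this ball the expression in braces is at most $\max(\kappa^2,\|PS\|^2)$. It equals $\kappa^2$ at the origin, and its supremum on the unit sphere is $\|PS\|^2$. Thus the supremum of the optimal error over all compatible data is
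$$\max(\kappa,\|PS\|).$$
In [12] this value is deduced from the results of [10] and [11].

The same inequalities control an approximation computed from a point $r\in C$ which need not maximize $F$. Let $\|q\|<1$, and put
$$\gamma=\max_{v\in C}\,(g_r,v-r)=\rho\|g_r\|-(g_r,r),\qquad \delta=\|M(a_r-\hat a)\|^2 .$$
Lemma 2.1, together with (3.4), (3.7), and (3.5) in turn, gives
$$F(r)+2\delta\le d(\hat a)^2+\delta\le d(a_r)^2\le F(r)+2\gamma .$$
Therefore the squared error of $Ma_r$ is at most $F(r)+2\gamma$, and $Ma_r$ lies within $\sqrt\gamma$ of the optimal approximation.

## 5. An example

Suppose that $S$ is an isometry, as in [12, Example 6.2], and that $N$ has a nontrivial null space. Then $\kappa=1$ and $F(v)=1-\|(I-P)Sv\|^2$. By (4.1), $M\hat a$ is the element of least norm in the orthogonal projection of $SC$ onto the range of $M$, and
$$d(\hat a)^2=1-\|M\hat a\|^2 .$$

For instance, let $B=\Sigma=E_2$, $S=I$, $Nv=v_2$, $Ma=(a,a)$, and $0\le\nu<1$. Then $\rho=(1-\nu^2)^{1/2}$, and we must maximize $F=1-\tfrac12(v_1+\nu)^2$ over $|v_1|\le\rho$.

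If $\nu\le1/\sqrt2$, the maximum is at $v_1=-\nu$, so that $\lambda=1$, $\hat a=0$, and $d(\hat a)=1$. If $\nu>1/\sqrt2$, it is at $v_1=-\rho$, and
$$\lambda=\frac{\nu+\rho}{2\rho}>1,\qquad \hat a=\frac{\nu-\rho}{2},\qquad d(\hat a)^2=\frac12+\nu\rho .$$
Both alternatives in (3.1) occur, and $\hat a$ is not linear in $\nu$.
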